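# When Do Historical Gradients Help Compression? Exact Rates for Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that stores past gradients can use them twice: as momentum in the optimizer, and as side information in the quantizer. We ask whether the second use still helps once the first is optimized. For high-dimensional quadratic objectives whose spectrum fills an interval, we determine the best linear convergence rate with and without side information. The result holds at every quantizer resolution, and the converse covers all span methods, including adaptive ones. The two rates solve the same extremal problem, except that side information replaces an arithmetic mean by a geometric mean. They are equal if and only if the Hessian spectrum is a Marchenko–Pastur law, as in least squares with independent features. Otherwise side information strictly helps. It can reduce the number of rounds from order $\rho\sqrt\kappa$ to order $\rho+\sqrt\kappa$, where $\kappa$ is the condition number and $\rho$ is the relative variance of the quantization error.

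## I. Introduction

In federated learning, uploading gradients is often the main cost of training. Liang, Zhong, Chen and Wu [1] proposed to lower this cost by using the previous aggregated gradient as side information for the modulo quantizer of [2]. They motivated their method, FedSI, by the role of past gradients in the heavy ball and Nesterov methods. FedSI itself, however, takes plain gradient steps.

The two uses of history may compete. Side information is valuable when successive gradients are similar, whereas a good optimizer avoids measuring the same direction twice. In the conjugate gradient method, for instance, all gradients are orthogonal. This leads to our question: *after the optimizer has made the best use of historical gradients, is anything left for the quantizer?*

Past gradients also serve as predictors in [3], [4], [5]. For unbiased compression, accelerated upper bounds [6] and worst-case lower bounds [7] are known, but bounds with unmatched constants cannot show that a gain is zero. Tight rates are known for particular error feedback methods [8], [9], and detailed analyses of particular methods on least squares appear in [10], [11]. The closest optimality result is that of Lin, Kostina and Hassibi [12]. Their single worker evaluates gradients at points corrected by its own past quantization errors. Here, as in FedSI with one local step, gradients are evaluated at the server's model. Without compression, the optimal exponent depends only on the ends of the spectrum [13]. We will see that with compression it depends on the whole spectrum.

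Our contributions are the following.

*1)* We find the exact optimal convergence exponent with and without side information. Fixed methods with finite memory approach it, and no time-varying or adaptive span method does better.

*2)* We prove that side information gives no gain in the exponent exactly when the spectrum is a Marchenko–Pastur law. In that case we give the rate and an optimal method in closed form.

*3)* We compute the gain explicitly for fine quantization, and we determine its largest possible order for coarse quantization.

Several ideas come from elsewhere. The potential-theoretic view of iterative methods is surveyed in [14]. Momentum design is treated as analytic interpolation in [15], and mean-square loop conditions like (5) below are standard in control [16]. The ratio of arithmetic to geometric mean is the classical prediction gain [17]. Our reflection argument follows the method of [18], and the level curve in Appendix B is the one studied by Biane [19].

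## II. Problem Setting

We take the homogeneous setting of [1] with exact gradients and one local step. Each of $N$ clients has the objective
$$f(\omega)=\tfrac12(\omega-\omega^*)^{\mathsf T}H(\omega-\omega^*),\qquad \omega\in\mathbb R^d,$$
where $H$ is symmetric with eigenvalues in $[\mu,L]$ and $0<\mu<L$. Put
$$\kappa=\frac L\mu,\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

In round $r$, a model $\omega^{(r)}$ and side information $h^r$ are selected. Each client quantizes $g^r=\nabla f(\omega^{(r)})$, and the server averages the decoded vectors to obtain $U^r$. A *method* is any rule with
$$\omega^{(r)},\,h^r\in\operatorname{span}\{U^0,\dots,U^{r-1}\}.\tag{1}$$
In particular $\omega^{(0)}=0$. The coefficients may vary with $r$ and may depend on the past, on $H$, and even on $\omega^*$. Thus (1) includes momentum, step-size schedules, line searches and the threshold rule of FedSI. A method is *without side information* if $h^r=0$ for all $r$.

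## III. Momentum with Side Information

We first describe the quantizer, and then a family of methods that will be shown to be optimal.

### A. The Quantizer

We use the modulo quantizer of [1], [2] with resolution $s>2$ and grid spacing $\epsilon=2\|g^r-h^r\|/(s-2)$. We replace its random rounding by subtractive dither, drawn independently for each client, coordinate and round. A client sends $\epsilon$ and its grid indices modulo $s$. The server recovers the grid point as the one with these residues that is nearest to $h^r$.

The error divided by $\epsilon$ is uniform on $[-\frac12,\frac12]^d$ and independent of the input [20]. Hence
$$U^r=g^r+\sqrt\rho\,\|g^r-h^r\|\,z^r,\tag{2}$$
where $\rho=d/(3N(s-2)^2)$ and $z^r$ has independent centered coordinates of variance $1/d$. Our analysis uses only (2). We hold $\rho>0$ fixed as $d\to\infty$ and write
$$C=1+1/\rho .$$

### B. Select the Momentum

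Let $\mathcal I=[1/L,1/\mu]$, and let $\mathbb D$ be the open unit disc. A pair $(\psi,p)$ with $0<p<1$ is *admissible* if $\psi(w)=\sum_{k\ge1}\psi_kw^k$ has real coefficients, extends meromorphically to a neighborhood of $\overline{\mathbb D}$, takes no value in $\mathcal I$ on $\overline{\mathbb D}$, and has a pole at $p$.

Let $\nu$ be the limiting eigenvalue distribution of $H$. Define the cost of a complex step size $\eta$ by
$$u(\eta)=\int\frac{d\nu(\lambda)}{|1-\lambda\eta|^2}.\tag{3}$$
Writing $\langle\cdot\rangle$ for the average over the unit circle, set
$$\operatorname{AM}(\psi)=\langle u\circ\psi\rangle,\qquad \operatorname{GM}(\psi)=\exp\langle\log u\circ\psi\rangle.\tag{4}$$

### C. Select the Predictor

A predictor is a real polynomial $A(w)=1+\sum_{k\ge1}A_kw^k$. We require
$$\langle|A|^2\,u\circ\psi\rangle<C.\tag{5}$$
The choice $A=1$ uses no side information, and the left side of (5) is then $\operatorname{AM}(\psi)$. By Szegő's theorem [17], the infimum of the left side over all predictors is $\operatorname{GM}(\psi)$. Real coefficients suffice because the weight is invariant under conjugation.

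> **Algorithm 1.** Momentum with side information
>
> **Input:** an admissible pair $(\psi,p)$ and a predictor $A$.
>
> For $r=0,1,\dots$:
>
> 1. The server broadcasts $\omega^{(r)}=\sum_{k=1}^r\psi_kp^kU^{r-k}$ and $h^r=-\sum_{k=1}^rA_kp^kU^{r-k}$.
> 2. Each client quantizes $g^r$ with side information $h^r$.
> 3. The server decodes and averages to obtain $U^r$.

When $\psi$ is rational, the algorithm stores a fixed number of vectors.

## IV. Convergence Analysis

**Assumption 1** (Spectrum). The eigenvalue distribution of $H$ converges weakly to $\nu$. On every compact subinterval of $(\mu,L)$, $\nu$ dominates a positive multiple of Lebesgue measure. Atoms are allowed.

**Assumption 2** (Isotropy). $H$ is deterministic. All coordinates of $\omega^*,z^0,z^1,\dots$ are independent and centered. Uniformly, they have variance $(1+o(1))/d$ and fourth moment $O(d^{-2})$.

"With high probability" refers to $d\to\infty$ with the number of rounds $R$ fixed. Define the following infima over admissible pairs:
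$$\theta_{\rm no}=\inf\{p^2:\operatorname{AM}(\psi)<C\},\qquad \theta_{\rm si}=\inf\{p^2:\operatorname{GM}(\psi)<C\}.\tag{6}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Take $\theta=\theta_{\rm si}$ for the class of all methods, or $\theta=\theta_{\rm no}$ for the class of methods without side information. Then $\sigma^2\le\theta<1$, and:*

*(a) For each $\theta'>\theta$, the class contains an instance of Algorithm 1 with rational $\psi$ for which, with some constant $M$ and for every $R$,*
$$\|\omega^{(R)}-\omega^*\|^2\le M(\theta')^R\quad\text{with high probability.}$$

*(b) For each $0<\theta'<\theta$ and all sufficiently large $R$, with high probability every method in the class satisfies*
$$\|\omega^{(R)}-\omega^*\|^2>(\theta')^R .$$

*Proof.* See Appendix A.

The Marchenko–Pastur law on $[\mu,L]$ is
$$d\nu_{\rm MP}\propto\lambda^{-1}\sqrt{(L-\lambda)(\lambda-\mu)}\,d\lambda .$$
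Up to scale, it is the limiting Hessian spectrum of least squares with $n$ samples of $d$ independent standard features, when $d/n\to\sigma^2$.

**Theorem 2.** *Let Assumption 1 hold and fix any $\rho>0$. If $\nu=\nu_{\rm MP}$, then*
$$\theta_{\rm si}=\theta_{\rm no}=\frac{\rho+\sigma^2}{\rho+1}.\tag{7}$$
*For every other $\nu$, we have $\theta_{\rm si}<\theta_{\rm no}$.*

*Proof.* See Appendix B.

**Remark 1.** For $\nu_{\rm MP}$, the exponent $\theta$ in (7) is attained with $h^r=0$ by
$$\omega^{(r+1)}=\omega^{(r)}+\theta(\omega^{(r)}-\omega^{(r-1)})-\frac{4}{(1+\rho)(\sqrt L+\sqrt\mu)^2}\Big(U^r-\frac{\rho}{1+\rho}U^{r-1}\Big),\tag{8}$$
where $\omega^{(-1)}=U^{-1}=0$. At $\rho=0$ this is the heavy ball method. The vector $U^{r-1}$, which FedSI gives to the quantizer, enters the model update instead.

**Remark 2.** A ridge penalty translates the Marchenko–Pastur law. Appendix B shows that $\theta_{\rm si}$ is then still given by (7), with the new value of $\sigma$. By Theorem 2, this exponent can no longer be reached without side information.

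## V. Examples

We evaluate (6) in two regimes. Both corollaries are proved in Appendix C.

### A. Fine Quantization

**Corollary 1.** *Let $d\nu=\phi\,d\nu_{\rm MP}$, with $\phi$ positive and continuous on $[\mu,L]$. Let $X$ have the arcsine law on $[\mu,L]$. As $\rho\to0$,*
$$\theta_{\rm no}=\sigma^2+\rho(1-\sigma^2)\big(\mathbb E\sqrt{\phi(X)}\big)^2+o(\rho),$$
$$\theta_{\rm si}=\sigma^2+\rho(1-\sigma^2)\exp\mathbb E\log\phi(X)+o(\rho).$$

For a semicircle spectrum, $\phi(X)$ is distributed as $|1-\sigma e^{it}|^2$ with $t$ uniform. Side information then divides the first-order cost of quantization by a factor that tends to $16/\pi^2$ as $\kappa\to\infty$.

### B. Coarse Quantization

**Corollary 2.** *Under Assumption 1, $\theta_{\rm si}\ge\max\{\sigma^2,\rho/(1+\rho)\}$. For $\nu=(1-\varepsilon)\delta_L+\varepsilon\operatorname{Unif}[\mu,L]$, the value $\theta_{\rm si}$ tends to this bound as $\varepsilon\to0$. If also $\rho\ge1$ and $\kappa\ge4$, then for small $\varepsilon$,*
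$$\theta_{\rm no}\ge\Big(\frac{\rho\sqrt\kappa-1}{\rho\sqrt\kappa+1}\Big)^2 .$$

For this spectrum, each halving of the error asymptotically takes $O(\rho+\sqrt\kappa)$ rounds with side information and $\Omega(\rho\sqrt\kappa)$ rounds without it.

No spectrum gives a gain of larger order. When $U^r$ is unbiased and $\mathbb E\|U^r\|^2\le(1+\rho)\|g^r\|^2$, the accelerated method of [6] has expected excess loss $O\big((1-\frac1{(1+\rho)\sqrt\kappa})^R\big)$. Markov's inequality and Theorem 1(b) then give $\theta_{\rm no}\le1-\frac1{(1+\rho)\sqrt\kappa}$. So for $\rho\ge1$ and $\kappa\ge4$, the largest possible speedup is $\Theta(\min\{\rho,\sqrt\kappa\})$.

## VI. Conclusions and Future Works

We determined how much historical gradients can improve the convergence exponent as side information when they are also used optimally as momentum. The improvement vanishes only for the Marchenko–Pastur spectrum. Our results concern quadratic objectives, identical clients and exact gradients, with $d\to\infty$ taken before $R\to\infty$. They do not cover spectra with gaps, several local steps, or non-quadratic objectives.

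## Appendix A: Proof of Theorem 1

For the converse, we associate a planar domain with any fast method. We then show that a simply connected domain is at least as good. The Riemann map of that domain gives an admissible pair.

Let $\xi:\widehat{\mathbb C}\setminus\mathcal I\to\mathbb D$ be the conformal map defined by
$$\eta=\frac{L+\mu}{2L\mu}-\frac{L-\mu}{4L\mu}\Big(\xi+\frac1\xi\Big).\tag{9}$$
It satisfies $\xi(\infty)=0$ and $\xi(0)=\sigma$. For an admissible pair, $\Xi=\xi\circ\psi$ maps $\overline{\mathbb D}$ into $\mathbb D$, with $\Xi(0)=\sigma$ and $\Xi(p)=0$. The Schwarz lemma gives $p\ge\sigma$.

Let $\tilde\nu$ be the image of $\lambda^{-2}d\nu$ under $t=1/\lambda$. Then $u(\eta)=\int|\eta-t|^{-2}d\tilde\nu(t)$.

### A. Reduction to Polynomials

Consider formal finite sums $x=q_*e_*+\sum_rq_re_r$ with real polynomial coefficients, normed by
$$\|x\|_\nu^2=\int\Big(q_*^2+\sum_rq_r^2\Big)d\nu .$$
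The *evaluation* of $x$ is $q_*(H)\omega^*+\sum_rq_r(H)z^r$. Every run, with its realized coefficients and amplitudes $v_r=\sqrt\rho\|g^r-h^r\|$, is the evaluation of the recursion
$$g^r=\lambda(\omega^{(r)}-e_*),\qquad U^r=g^r+v_re_r.\tag{10}$$

**Lemma 1.** *Fix $R$ and $\varepsilon>0$. With high probability, every $x$ of degree at most $R$ involving only $e_*,e_0,\dots,e_{R-1}$ has an evaluation whose squared norm is within a factor $1\pm\varepsilon$ of $\|x\|_\nu^2$.*

*Proof.* Let $y,y'$ be among $\omega^*,z^0,\dots,z^{R-1}$. The variance of $y^{\mathsf T}H^ky'$ is $O(1/d)$. Its mean tends to $\int\lambda^kd\nu$ if $y=y'$, and is zero otherwise. So the Gram matrix of the evaluated monomials converges in probability to their Gram matrix under $\|\cdot\|_\nu$. The latter is nonsingular because $\nu$ has infinite support. ∎

### B. Achievability

Take a pair that is feasible in (6), with $p^2<\theta'$. (The feasible set is shown to be nonempty below.) We may assume that $\psi$ is rational. Indeed, keep its principal parts in $\overline{\mathbb D}$ and replace the remainder by a long Taylor polynomial. This changes $u\circ\psi$ by a factor uniformly close to one.

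Choose $A$ satisfying (5), with $A=1$ in the arithmetic case. By Lemma 1 and induction on $r$, it suffices to analyze (10) with $v_r^2=\rho\|g^r-h^r\|_\nu^2$.

For a sequence $x^r$, write $\hat x=\sum_r p^{-r}x^rw^r$. Put $\hat n=\sum_rp^{-r}v_re_rw^r$ and $S_\lambda=1/(1-\lambda\psi)$. Algorithm 1 says that $\hat\omega=\psi\hat U$ and $\hat h=(1-A)\hat U$. Solving (10) gives
$$\hat g-\hat h=(AS_\lambda-1)\hat n-\frac{\lambda AS_\lambda}{1-w/p}\,e_*.\tag{11}$$
Both multipliers are analytic on $\overline{\mathbb D}$, because $S_\lambda(p)=0$. They are bounded uniformly in $\lambda\in[\mu,L]$.

Let $E_R=\sum_{r\le R}p^{-2r}v_r^2$. Since $A(0)S_\lambda(0)=1$, Parseval's identity gives
$$E_R\le\rho\big(\langle|A|^2u\circ\psi\rangle-1\big)E_R+O(1).$$
By (5), the coefficient of $E_R$ on the right is less than one, so $E_R$ is bounded. The series $\hat g$ is given by the right side of (11) with $A$ replaced by $1$. Hence $\sum_rp^{-2r}\|g^r\|_\nu^2<\infty$. Part (a) follows from $\|\omega^{(r)}-e_*\|_\nu\le\|g^r\|_\nu/\mu$.

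### C. Simply Connected Domains Suffice

We treat the two classes together:

| Class | $\Phi$ | $\iota$ | $J_0$ |
|---|---|---|---|
| Without side information | $u$ | $0$ | $C-1$ |
| With side information | $\log u$ | $2$ | $\log C$ |

Put $W=\Delta\Phi$ on $\mathbb C\setminus\mathcal I$.

**Lemma 2.** *We have $W>0$. If $x,x'\notin\mathcal I$ and $|x'-t|\le|x-t|$ for all $t\in\mathcal I$, then $W(x')\ge W(x)$.*

*Proof.* For $\Phi=u$, both claims follow from $W(\eta)=4\int|\eta-t|^{-4}d\tilde\nu$.

For $\Phi=\log u$, put $Q(t)=|\eta-t|^2$, and take expectations under the probability measure proportional to $Q^{-2}d\tilde\nu$. Differentiation gives
$$W(\eta)=4\,\frac{\mathbb EQ-|\eta-\mathbb Et|^2}{(\mathbb EQ)^2}=\frac{4\operatorname{Var}t}{(\mathbb EQ)^2}>0.$$
Now move $Q$ linearly from $|x'-t|^2$ to $|x-t|^2$, so that $\dot Q\ge0$ on $\mathcal I$. The logarithmic derivative of the last expression is
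$$-2\,\mathbb E\left[\frac{\dot Q}{Q}\left(1+\frac{(t-\mathbb Et)^2}{\operatorname{Var}t}-\frac{Q}{\mathbb EQ}\right)\right].$$
By Cauchy–Schwarz, every real affine function $l$ satisfies
$$l(t)^2\le\Big(1+\frac{(t-\mathbb Et)^2}{\operatorname{Var}t}\Big)\mathbb El^2 .$$
Since $Q$ is a sum of squares of such functions, the derivative is nonpositive. ∎

For $0<\delta<1/L$, let $\mathcal I_\delta$ be the closed $\delta$-neighborhood of $\mathcal I$ in $\mathbb C$, and let $D=\widehat{\mathbb C}\setminus\mathcal I_\delta$. A *test domain* is a domain $\Omega$, regular for the Dirichlet problem, with $\{0,\infty\}\subset\Omega\subset D$. Let $G_\Omega$ be its Green function, extended by zero, and let $\pi_\Omega$ be its harmonic measure from $0$. Define $\gamma(\Omega)=G_\Omega(0,\infty)$ and
$$J(\Omega)=\int\Phi\,d\pi_\Omega-\Phi(0)=\iota\gamma(\Omega)+\frac1{2\pi}\int G_\Omega(0,y)W(y)\,d^2y.\tag{12}$$
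The second equality is the Poisson–Jensen formula [21]. The term with $\iota$ arises because $\log u=-2\log|\eta|+O(1)$ at infinity. In both cases $W=O(|\eta|^{-4})$ there.

**Lemma 3.** *For each $J_0>0$ there are $\alpha,\beta\ge0$ and a simply connected test domain $\Omega^*$, symmetric about the real axis, such that*
$$J(\Omega^*)\le J_0,\qquad\gamma(\Omega^*)=\alpha+\beta J_0,$$
*and $\gamma(\Omega)\le\alpha+\beta J(\Omega)$ for every test domain $\Omega$.*

*Proof.* If $J(D)\le J_0$, take $\Omega^*=D$ and $\beta=0$. Suppose that $J(D)>J_0$.

*Step 1: An obstacle problem.* For $c\ge0$, put
$$F_{\Omega,c}(x)=c\,G_\Omega(x,\infty)-\frac1{2\pi}\int G_\Omega(x,y)W(y)\,d^2y .$$
We use the following standard fact [22]. On a Jordan domain, take a nonnegative function that is continuous on the closure and zero on the boundary. Its least superharmonic majorant has the same properties, and is harmonic wherever it exceeds that function.

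Let $\Lambda_c$ be this majorant for $\max(-F_{D,c},0)$ on $D$. It is either positive throughout $D$ or identically zero. Set $V_c=F_{D,c}+\Lambda_c\ge0$, extended by zero to $\mathcal I_\delta$. Let $\Omega_c=\{V_c>0\}$ and $K_c=\widehat{\mathbb C}\setminus\Omega_c$.

At finite points, $\Delta V_c\le W$ in $D$ and $\Delta V_c=W$ in $\Omega_c$. The difference $V_c-c\log|\eta|$ has a finite limit at infinity. Minimality gives $V_0=0$ and
$$V_c\le V_{c'}\le V_c+(c'-c)G_D(\cdot,\infty)\qquad(c'\ge c).\tag{13}$$

On any test domain, $V_c-F_{\Omega,c}$ is superharmonic with nonnegative boundary values. Evaluating at $0$ gives
$$(c+\iota)\gamma(\Omega)-J(\Omega)\le V_c(0).\tag{14}$$
Equality holds for $\Omega=\Omega_c$ whenever this is a test domain.

*Step 2: The shape of $\Omega_c$.* Let $c>0$. Take an open half-plane disjoint from $\mathcal I_\delta$, and write $x'$ for the reflection of $x$ in its boundary. On this half-plane, consider $V_c(x')-V_c(x)$. It vanishes on the boundary and at infinity. Wherever it is positive, we have $x'\in\Omega_c$, so its Laplacian is at least $W(x')-W(x)\ge0$ by Lemma 2. The maximum principle gives $V_c(x')\le V_c(x)$.

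Apply this to perpendicular bisectors. For every $x\in K_c\setminus\mathcal I_\delta$, we find that $K_c$ contains
$$\{x':|x'-t|\le|x-t|\text{ for all }t\in\mathcal I_\delta\}.$$
This set is convex and contains $x$. Its interior contains the point of $\mathcal I_\delta$ nearest to $x$. Thus $K_c$ is connected and is the closure of its interior.

Since $V_c$ is subharmonic on $\Omega_c\setminus\{\infty\}$, every component of $\Omega_c$ contains $\infty$. So $\Omega_c$ is a simply connected domain. It is symmetric by construction.

*Step 3: Matching the budget.* Define $J(\Omega_c)$ by the last expression in (12), so that it is zero when $0\notin\Omega_c$. We show that it is continuous on $[0,\infty)$.

Let $c_n\to c$. By (13), each compact subset of $\Omega_c$ eventually lies in $\Omega_{c_n}$. On the other hand, no disc centered in $K_c$ lies in infinitely many $\Omega_{c_n}$. If one did, then $\Delta V_c=W>0$ on that disc, although it contains an open set on which $V_c=0$. Thus every point of $K_c$ is a limit of points of $K_{c_n}$.

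It follows that $G_{\Omega_{c_n}}(0,y)\to G_{\Omega_c}(0,y)$ for $y\ne0$. When both points lie in $\Omega_c$, this is Carathéodory's kernel theorem [23]. Otherwise one of them is at distance $o(1)$ from the continuum $K_{c_n}\supset\mathcal I_\delta$, and the Green function tends to zero by Koebe's distortion theorem [23]. Domination by $G_D$ now gives continuity of $J(\Omega_c)$.

We have $J(\Omega_0)=0$, and $\Omega_c$ increases to $D$ as $c\to\infty$. So $J(\Omega_c)=J_0$ for some $c>0$. By (14), we may take $\Omega^*=\Omega_c$, $\beta=1/(c+\iota)$ and $\alpha=\beta V_c(0)$. ∎

Let $\Gamma_\delta(J_0)=\gamma(\Omega^*)$. This is the maximum of $\gamma$ over test domains with $J\le J_0$. It is nondecreasing in $J_0$, and it is concave because Lemma 3 provides a supporting line at every point. Let $\Gamma$ be its increasing limit as $\delta\downarrow0$. Then $\Gamma$ is positive, concave and nondecreasing, with supremum $\log(1/\sigma)$.

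Let $\psi$ map $\mathbb D$ conformally onto $\Omega^*$, with $\psi(0)=0$ and with its pole at $p=e^{-\gamma(\Omega^*)}$. Its coefficients are real by symmetry. For $p<\varrho<1$, the pair $(\psi(\varrho\,\cdot),p/\varrho)$ is admissible. It is feasible in (6), since (12) gives $J(\psi(\varrho\mathbb D))<J_0$. Therefore
$$\theta\le e^{-2\Gamma(J_0)}<1.\tag{15}$$

### D. The Converse

Fix $\gamma_2>\gamma_1>\Gamma(J_0)$. We work on the event of Lemma 1 with $\varepsilon=1/R$. Suppose that some method has squared error at most $e^{-2\gamma_2R}$. We derive a contradiction for large $R$. In this part, $o(1)$ refers to $R\to\infty$ and is uniform over methods.

*Step 1: Matrix form.* Every $v_r$ is positive. Otherwise take the first $r$ with $v_r=0$, so that $\lambda(\omega^{(r)}-e_*)=h^r$ as formal sums. Comparing the coefficients of $e_{r-1},\dots,e_0$ in turn gives $\omega^{(r)}=h^r=0$. Then $\lambda e_*=0$, which is false.

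Let $Y$ be the column with entries $U^r/v_r$, $0\le r<R$, and let $e$ be the column with entries $e_r$. By (1) and (10), there are a strictly lower triangular real matrix $\Psi$ and real vectors $a,b$ such that
$$Y=S(e-\lambda ae_*),\qquad S=(\mathrm{Id}-\lambda\Psi)^{-1},\qquad\omega^{(R)}=-b^{\mathsf T}Y.$$
The Gram matrix of the entries of $Y$ is
$$\Sigma=\int\big(SS^{\mathsf T}+\lambda^2Saa^{\mathsf T}S^{\mathsf T}\big)d\nu .$$
Since $g^r-h^r$ does not involve $e_r$,
$$\|U^r-h^r\|_\nu^2/v_r^2=1+\|g^r-h^r\|_\nu^2/v_r^2\le C+o(1).$$
This bounds the squared distance of $Y_r$ from the span of the earlier entries. Without side information, it bounds $\|Y_r\|_\nu^2$ itself. So, with and without side information respectively,
$$\det\Sigma\le(C+o(1))^R,\qquad\operatorname{tr}\Sigma\le(C+o(1))R.\tag{16}$$

*Step 2: The residual polynomial.* Put $P(\lambda)=1-\lambda b^{\mathsf T}Sa$. Then
$$\int\big(P^2+\|b^{\mathsf T}S\|^2\big)d\nu=\|\omega^{(R)}-e_*\|_\nu^2\le2e^{-2\gamma_2R}.$$
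Both $P$ and the entries of $b^{\mathsf T}S$ are polynomials of degree at most $R$. On a fixed compact subinterval of $(\mu,L)$, such a polynomial is bounded by $O(R)$ times its $L^2(\nu)$ norm. This follows from Assumption 1 and expansion in Legendre polynomials. By Bernstein's lemma [21], the bound grows by a factor of at most $e^{\chi R}$ inside the Bernstein ellipse of that subinterval with parameter $e^\chi$.

Choose $0<\chi<\gamma_2-\gamma_1$, and then a subinterval whose ellipse contains $[\mu,L]$ in its interior. For some $\delta>0$ independent of $R$, we obtain
$$|P(\lambda)|+\|b^{\mathsf T}S(\lambda)\|=o(e^{-\gamma_1R})\qquad\text{whenever }1/\lambda\in\mathcal I_\delta.\tag{17}$$
Since $P(0)=1$, the degree $n$ of $P$ satisfies $1\le n\le R$. The set
$$\Omega=\{\eta:|P(1/\eta)|>e^{-\gamma_1R}\}$$
is a test domain, with $G_\Omega(\eta,0)=\frac1n(\log|P(1/\eta)|+\gamma_1R)$. In particular,
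$$n\gamma(\Omega)=\gamma_1R.\tag{18}$$

*Step 3: A rank-one perturbation.* For complex $\zeta$ with $|\zeta|=e^{-\gamma_1R}$, let $\Psi_\zeta=\Psi+ab^{\mathsf T}/(1-\zeta)$. The matrix determinant lemma and the Sherman–Morrison formula give
$$\det(\mathrm{Id}-\lambda\Psi_\zeta)=\frac{P-\zeta}{1-\zeta},\qquad S_\zeta:=(\mathrm{Id}-\lambda\Psi_\zeta)^{-1}=\begin{bmatrix}S&\lambda Sa\end{bmatrix}\begin{bmatrix}\mathrm{Id}\\ b^{\mathsf T}S/(P-\zeta)\end{bmatrix}.$$
By (17), the last factor has operator norm $1+o(1)$ on $[\mu,L]$. Hence
$$\Sigma_\zeta:=\int S_\zeta S_\zeta^*\,d\nu\preceq(1+o(1))\Sigma .$$

Choose a unitary basis in which $\Psi_\zeta$ is lower triangular, with eigenvalues $\eta_1,\dots,\eta_R$. In this basis $S_\zeta$ is lower triangular for every $\lambda$, and $\Sigma_\zeta$ is the Gram matrix of its rows in $L^2(\nu;\mathbb C^R)$. In coordinate $i$, row $i$ has the entry $1/(1-\lambda\eta_i)$, while all earlier rows vanish. So the squared distance of row $i$ from the span of the earlier rows is at least $u(\eta_i)$. Therefore
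$$\det\Sigma_\zeta\ge\prod_iu(\eta_i),\qquad\operatorname{tr}\Sigma_\zeta\ge\sum_iu(\eta_i).$$
Together with (16) and $u(0)=1$, this gives in both cases
$$\sum_i\big(\Phi(\eta_i)-\Phi(0)\big)\le(J_0+o(1))R.\tag{19}$$

*Step 4: Averaging.* The nonzero $\eta_i$ are the $n$ solutions of $P(1/\eta)=\zeta$. The average of $\log|P-\zeta|$ over $\arg\zeta$ is $\log\max(|P|,|\zeta|)$. Taking Laplacians shows that the averaged counting measure of these solutions is $n\pi_\Omega$. So (19) gives $nJ(\Omega)\le(J_0+o(1))R$. By (18) and Lemma 3,
$$\gamma_1\le\frac nR\,\alpha+\beta\,\frac{nJ(\Omega)}R\le\alpha+\beta J_0+o(1)\le\Gamma(J_0)+o(1).$$
This is a contradiction for large $R$.

Thus (b) holds for every $\theta'<e^{-2\Gamma(J_0)}$. Comparing with (a) and (15), we conclude that
$$\theta=e^{-2\Gamma(J_0)},\tag{20}$$
which completes the proof. ∎

## Appendix B: Proof of Theorem 2

Put $B_p(w)=(p-w)/(1-pw)$ and $b_0=(1-\sigma^2)/\sigma^2$. The Cauchy transform $m(\eta)=\int(\eta-t)^{-1}d\tilde\nu(t)$ satisfies
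$$\operatorname{Im}m=-u\operatorname{Im}\eta.\tag{21}$$
A change of variables shows that $\nu=\nu_{\rm MP}$ exactly when $\tilde\nu$ is a multiple of the semicircle law on $\mathcal I$.

### A. The Marchenko–Pastur Case

Here $m$ is a multiple of $\xi$. From (9), (21) and $u(0)=1$,
$$u=b_0\frac{|\xi|^2}{1-|\xi|^2}.\tag{22}$$
For any admissible pair, put $\ell=\log|\Xi|^{-2}$ on the unit circle. Jensen's formula gives
$$\langle\ell\rangle\le\log(p^2/\sigma^2).\tag{23}$$
The function $-\log(e^\ell-1)$ is convex and decreasing in $\ell$. Hence
$$\operatorname{AM}(\psi)\ge\operatorname{GM}(\psi)\ge\frac{1-\sigma^2}{p^2-\sigma^2}.$$
For $p>\sigma$, both inequalities are equalities when $\Xi=(\sigma/p)B_p$. Comparing the right side with $C$ gives (7).

Substituting this $\Xi$ into (9) with $p^2=\theta$ gives the iteration (8). Replacing $(\psi,p)$ by $(\psi(\varrho\,\cdot),p/\varrho)$ leaves the iteration unchanged and makes the constraint strict. Letting $\varrho\uparrow1$ proves Remark 1.

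For Remark 2, let $\nu$ be a Marchenko–Pastur law translated by $c>0$. Then (22) shows that $u$ is a multiple of
$$|1-c\eta|^{-2}\,\frac{|\xi_1|^2}{1-|\xi_1|^2},$$
where $\xi_1$ is a disc automorphism of $\xi$ that vanishes at $\eta=1/c$. We have $1-|\xi_1|^2=(1-|\xi|^2)|d\xi_1/d\xi|$. So $\log u$ differs from the logarithm of (22) by a function that is harmonic on $\widehat{\mathbb C}\setminus\mathcal I$ and zero at $0$. Every geometric mean is therefore unchanged.

### B. All Other Spectra

Suppose that $\theta_{\rm si}=\theta_{\rm no}=p^2$. We show that $\nu=\nu_{\rm MP}$.

*Step 1: An extremal map stays in a level set.* Choose admissible pairs $(\psi_n,p_n)$ with $\operatorname{AM}(\psi_n)<C$ and $p_n\to p$. By Montel's theorem applied to $\xi\circ\psi_n$, a subsequence converges locally uniformly to a map $\psi:\mathbb D\to\widehat{\mathbb C}\setminus\mathcal I$ with $\psi(0)=0$ and $\psi(p)=\infty$. By subharmonicity, the mean of $u\circ\psi$ on each circle $|w|=\varrho<1$ is at most $C$.

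Assumption 1 implies that $u\to\infty$ at interior points of $\mathcal I$. If $p=\sigma$, then $\xi\circ\psi=B_\sigma$ by the Schwarz lemma, and these means diverge as $\varrho\uparrow1$ by Fatou's lemma. So $p>\sigma$.

By (20), the concave nondecreasing function $\Gamma$ for side information is therefore below its supremum at $\log C$. It is thus strictly increasing on $(0,\log C]$. This forces $\operatorname{GM}(\psi_n)\to C$, since otherwise a smaller budget would give the same exponent.

Put $x_n=u\circ\psi_n/C$. Then $\langle x_n-1-\log x_n\rangle\to0$, so $x_n\to1$ in $L^1$ of the circle. Bounding $u\circ\psi_n$ by its Poisson integral gives $u\circ\psi\le C$ in $\mathbb D$. The inequality is strict by the maximum principle, as $u(\psi(p))=0$. So $\psi$ maps into
$$\Omega=\{\eta\notin\mathcal I:u(\eta)<C\}.$$

*Step 2: The level set.* The real points with $u>C$ form a bounded open interval containing the interior of $\mathcal I$. This holds because $u$ is lower semicontinuous and strictly decreases away from $\mathcal I$.

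Also $\partial_yu(x+iy)<0$ for $y>0$. So over this interval, the equation $u(x+iy)=C$ defines a positive real-analytic function $y(x)$. It tends to zero at both ends, since otherwise the interval would extend further. Thus $\Omega$ is the exterior of a Jordan curve made of two conjugate analytic arcs and their endpoints.

Let $T:\mathbb D\to\Omega$ be the conformal map with $T(0)=\infty$ and $T(p')=0$, where $p'>0$. It commutes with conjugation. It extends continuously to the circle, and analytically across the open upper and lower semicircles. The Schwarz lemma applied to $T^{-1}\circ\psi$ gives $p'\le p$.

*Step 3: A first variation.* For $t\notin\pi\mathbb Z$, let
$$k(t)=\partial_\varrho\,u(T(\varrho e^{it}))\big|_{\varrho=1}.$$
This function is even, and we claim that it is constant. Let $\pi'$ be the harmonic measure of $\mathbb D$ from $p'$. If $k$ is not constant, there is a smooth even function $\varphi$, vanishing near $0$ and $\pi$, with
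$$\int\varphi\,d\pi'>0,\qquad\int k\varphi\,d\pi'<0.$$

Consider the domain $\{|w|<1+\varepsilon\varphi(\arg w)\}$. For small $\varepsilon>0$, the map $T$ extends to it and omits $\mathcal I$. By Hadamard's variational formula [24], its Green function at $(0,p')$ equals
$$\log(1/p')+\varepsilon\int\varphi\,d\pi'+o(\varepsilon)>\log(1/p).$$
The bounded subharmonic function $u\circ T$ has upper boundary limits at most $C+\varepsilon k\varphi+O(\varepsilon^2)$. So its least harmonic majorant at $p'$ is at most
$$C+\varepsilon\int k\varphi\,d\pi'+o(\varepsilon)<C.$$

Take the Riemann map onto this domain that sends $0$ to $p'$ and a positive point to $0$. Compose it with $T$, and replace $w$ by $\varrho w$ with $\varrho<1$ close to one. The result is an admissible pair with $\operatorname{AM}<C$ and with a pole smaller than $p$. This contradicts $\theta_{\rm no}=p^2$, so $k$ is constant.

*Step 4: Identifying the spectrum.* Let $Z=CT+m\circ T$. By (21),
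$$\operatorname{Im}Z=(C-u\circ T)\operatorname{Im}T.\tag{24}$$
The right side tends to zero at the unit circle. The only singularity of $Z$ in $\mathbb D$ is a simple pole at $0$, with real residue $a_1\ne0$. Hence $Z=a_0+a_1(w+1/w)$ with $a_0$ real.

Differentiating (24) radially at the circle gives
$$2a_1\sin t=-k\operatorname{Im}T(e^{it}).$$
Thus $\operatorname{Im}T(e^{it})$ is a multiple of $\sin t$, and so $T=c_{-1}/w+c_0+c_1w$ with real coefficients. The function $m\circ T=Z-CT$ has the same form and vanishes at $0$. It is therefore a nonzero multiple of $w$. Eliminating $w$ yields
$$\eta=\frac{c_2}{m(\eta)}+c_0+c_3\,m(\eta)$$
for real constants $c_2,c_3$.

Expansion at infinity identifies $c_2$ as the mass of $\tilde\nu$, and $c_2c_3>0$ as the variance of $\tilde\nu/c_2$. Solving the quadratic for $m$ and applying Stieltjes inversion shows that $\tilde\nu$ is a multiple of a semicircle law. Its support is $\mathcal I$, so $\nu=\nu_{\rm MP}$. ∎

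## Appendix C: Proofs of the Corollaries

### A. Proof of Corollary 1

By (22),
$$u=b_0\,\bar\phi(\xi)\,\frac{|\xi|^2}{1-|\xi|^2},$$
where $\bar\phi$ is the average of $\phi$ with weights $|1-\lambda\eta|^{-2}d\nu_{\rm MP}$. As $|\xi|\to1$, the total weight diverges, while the weight away from $\lambda=1/\eta$ stays bounded. So $\bar\phi$ extends to a positive continuous function on $\overline{\mathbb D}$, equal to $\phi(1/\eta)$ on the circle.

The arcsine law is the harmonic measure of $[\mu,L]$ from infinity. Hence $\phi_0=\bar\phi\circ B_\sigma$, on the circle, has the law of $\phi(X)$. Put $M_{\rm no}=\langle\sqrt{\phi_0}\rangle^2$ and $M_{\rm si}=\exp\langle\log\phi_0\rangle$.

*Upper bounds.* Let $F$ be a real polynomial whose real part $\varphi$ on the circle is positive. Take
$$\Xi=B_p\,e^{-\rho F/2},\qquad p=\sigma e^{\rho\langle\varphi\rangle/2}.$$
For small $\rho$ this defines an admissible pair, with $p^2=\sigma^2+\rho\sigma^2\langle\varphi\rangle+o(\rho)$. As $\rho\to0$, we have $\rho\,u\circ\psi\to b_0\phi_0/\varphi$ uniformly, and $\rho C\to1$.

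For the arithmetic constraint, choose $\varphi$ slightly above $b_0\langle\sqrt{\phi_0}\rangle\sqrt{\phi_0}$. For the geometric constraint, choose a constant slightly above $b_0M_{\rm si}$. Since $\sigma^2b_0=1-\sigma^2$, these choices give the two upper bounds.

*Lower bounds.* It suffices to consider feasible pairs with $p\to\sigma$. By the Schwarz lemma, $\Xi\to B_\sigma$ locally uniformly. The convergence also holds in $L^2$ of the circle, because $\|\Xi\|_2\le1=\|B_\sigma\|_2$. So $\bar\phi\circ\Xi\to\phi_0$ and $\ell\to0$ in measure.

In the arithmetic case, (23), Cauchy–Schwarz and bounded convergence give
$$C\log\frac{p^2}{\sigma^2}\ge\big\langle\sqrt{\ell\cdot u\circ\psi}\,\big\rangle^2=\Big\langle\sqrt{b_0\,(\bar\phi\circ\Xi)\,\tfrac{\ell}{e^\ell-1}}\,\Big\rangle^2\longrightarrow b_0M_{\rm no}.$$
In the geometric case, the convexity argument after (23) gives
$$C\,(p^2/\sigma^2-1)\ge b_0\exp\langle\log\bar\phi\circ\Xi\rangle\longrightarrow b_0M_{\rm si}.$$
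These match the upper bounds. ∎

### B. Proof of Corollary 2

Concavity of the logarithm gives $\log u\circ\psi\ge\int\log|S_\lambda|^2d\nu$, where $S_\lambda=1/(1-\lambda\psi)$. Since $S_\lambda(0)=1$ and $S_\lambda(p)=0$, Jensen's formula yields $\operatorname{GM}(\psi)\ge p^{-2}$. Together with $p\ge\sigma$, this proves the general lower bound.

For the stated spectrum, fix $p<1$ with $p^2>\max\{\sigma^2,1/C\}$, and take $\Xi=(\sigma/p)B_p$. By (9),
$$S_L=\frac{4\Xi}{(\kappa-1)(1-\Xi)^2},\tag{25}$$
whose only zero in $\overline{\mathbb D}$ is the simple zero $p$. As $\varepsilon\to0$, we get $\operatorname{GM}(\psi)\to\exp\langle\log|S_L|^2\rangle=p^{-2}<C$. This proves the limit for $\theta_{\rm si}$.

Finally, take any admissible pair with $\operatorname{AM}(\psi)<C$. Formula (25) still holds. For small $\varepsilon$,
$$\langle|S_L-1|^2\rangle\le\frac C{1-\varepsilon}-1\le\frac9{8\rho}.$$
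Write $\Upsilon(x)=(1+x)/(1-x)$. Since $\Upsilon(p)\ge\sqrt\kappa\ge2$, there is $w\in(0,p]$ with $\Upsilon(w)=2\Upsilon(p)/\sqrt\kappa$. The Schwarz–Pick lemma gives $\Upsilon(|\Xi(w)|)\le\Upsilon(p)/\Upsilon(w)=\sqrt\kappa/2$. By (25),
$$|S_L(w)|\le\frac{\Upsilon(|\Xi(w)|)^2-1}{\kappa-1}\le\frac14 .$$
Applying Cauchy–Schwarz to the Taylor series of $S_L-1$, we obtain
$$\frac9{16}\le|S_L(w)-1|^2\le\frac9{8\rho}\cdot\frac{w^2}{1-w^2}\le\frac{9\,\Upsilon(w)}{32\rho}=\frac{9\,\Upsilon(p)}{16\rho\sqrt\kappa}.$$
Thus $\Upsilon(p)\ge\rho\sqrt\kappa$, which is the stated bound on $\theta_{\rm no}$. ∎
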